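# When Can Latent Variables Be Treated as Observed? Sharp Reductions for Generalized Latent Variable Models with High-Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of generalized latent variable models commonly use estimated latent variables as regressors, and each such analysis has needed its own proof of validity. We determine when one preprocessing step can replace these proofs. There are $n$ subjects, $q$ mixed-type responses and $p$ covariates, possibly with $p\gg n$. Each response depends on at most $s$ covariates, and each covariate affects at most $r$ responses. No anchor responses, initial estimator, or model for the latent variables given the covariates is supplied.

We convert the responses into surrogates whose joint law is asymptotically that of the latent variables, up to an affine map, plus independent Gaussian noise. Up to logarithmic factors, the noise variance can be as small as $sr/q+s^2/n$. A matching lower bound holds when $s$ and $r$ are at least logarithmic and $p$ is large. When this variance is small, deleting a vanishing fraction of subjects makes any given canonical exponential-family response follow, asymptotically in total variation, a generalized linear model with observed regressors and the original covariate effects. Every procedure that is valid for such a model given its design then remains valid, with no first-order loss of Fisher information. Polylogarithmically many responses can suffice.

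*Keywords:* Comparison of Experiments; Latent Confounders; Surrogate Variables; Alternating Algorithm; Differential Item Functioning

## 1 Introduction

High-dimensional regression now has a large collection of inferential tools. These include debiased estimators (Javanmard and Montanari, 2014), simultaneous tests (Zhang and Cheng, 2017) and methods for partially linear models (Chernozhukov et al., 2018). All of them take the regressors to be observed.

In many applications an important regressor is latent and is measured only through a large number of responses. Examples are proficiency in educational testing and batch effects in genomics. The usual remedy is to substitute an estimate, known as a surrogate variable, estimated factor or plausible value (Mislevy, 1991; Bai and Ng, 2006; Leek and Storey, 2008). The effect of this substitution has been studied one statistic at a time; see Table 1. For nonlinear models without covariates, Huang and Gu (2026) obtain oracle expansions of the estimated factors and loadings.

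The closest work to ours is Ouyang et al. (2026a), who allow nonlinear responses, high-dimensional covariates, and flexible dependence between covariates and latent variables. They prove asymptotic normality for a debiased estimator of one coefficient. With their covariate-free initializer, their scaling condition requires $n^{1/2}s^{5/2}s_q=o(n\wedge q)$, where $s_q\ge r$ counts the responses with any covariate effect. In particular, it requires $q\gg\sqrt n$. They leave group-wise inference and partially linear models open.

| | Nonlinear framework | High-dimensional covariates | Flexible dependence | Guarantee covers |
|---|---|---|---|---|
| Guo et al. (2022); Fan et al. (2024) | no | yes | no | specific statistics |
| Bing et al. (2024) | no | yes | yes | specific statistics |
| Ouyang et al. (2023); Wang and Shah (2025) | yes | yes | no | specific statistics |
| Du et al. (2025); Ouyang et al. (2026b) | yes | no | yes | specific statistics |
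| Ouyang et al. (2026a) | yes | yes | yes | specific statistics |
| **This paper** | yes | yes | yes | any procedure |

*Table 1: Related approaches. The first three columns follow the classification of Ouyang et al. (2026a).*

We address the question behind these results: when can the latent variables be treated as observed, whatever analysis follows? The answer is governed by
$$
\rho=\sqrt{\frac{sr}{q}}+\frac{s}{\sqrt n}.
$$
Up to logarithmic factors, we prove the following.

1. The responses can be converted into unbiased Gaussian measurements of the latent variables, with any standard deviation $\rho\ll\tau\le1$ (Theorem 1).
2. If $\rho\ll1$, a random deletion of $o(n)$ subjects makes the plug-in generalized linear model correct in total variation (Theorem 2).
3. No method attains $\tau\ll\rho\wedge1$. When $sr\gg q$, there are also covariate effects that are evident with observed latent variables and undetectable without them (Theorem 3).

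These are comparisons of experiments in the sense of Le Cam (1964). Liese et al. (2019) prove a Gaussian approximation of that kind for the mixture Rasch model without covariates. Their parameters are the item difficulties and the ability distribution, whereas we reproduce each subject's latent variable jointly with the covariates.

Several of our tools have precedents. Sampling from a nearly positive signed kernel is the method of Lou et al. (2024). Outcome-dependent deletion is related to local case-control sampling (Fithian and Hastie, 2014), and the removal of measurement error by conditioning goes back to Stefanski and Carroll (1987). Our bias correction is related to Bernoulli factories (Keane and O'Brien, 1994) and higher-order orthogonalization (Bonhomme et al., 2024). The new difficulty is to carry out a reduction when the measurement model is unknown, high-dimensional and confounded with the covariates.

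Section 2 gives the model, Section 3 the method and Section 4 the theory. Section 5 discusses limitations. All proofs are in the Supplementary Material below.

*Notation.* Put $N=npq$ and $\Lambda=\log N$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\|v\|_m^2=\|v\|^2/m$ for $v\in\mathbb R^m$. Constants $c,C>0$ depend only on the constants $K,M,\kappa$ introduced below. The letter $a$ denotes an absolute exponent that may change between occurrences, and $x\lessapprox y$ means $x\le\Lambda^a y$ for all large $n$.

## 2 Model Setup

### 2.1 Generalized Latent Variable Models

Subjects $i=1,\dots,n$ are independent and identically distributed. Subject $i$ has covariates $X_i\in\mathbb R^p$ and latent variables $U_i\in\mathbb R^K$, with $K$ fixed and known. Given these, the responses $Y_{i1},\dots,Y_{iq}$ are independent, with
$$
\mathbb E(Y_{ij}\mid X_i,U_i)=\mu_j(w_{ij}),\qquad w_{ij}=\alpha_j+\gamma_j^\top U_i+\beta_j^\top X_i=\varphi_j^\top Z_i .
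$$
Here $Z_i=(1,U_i^\top,X_i^\top)^\top$ and $\mu_j$ is a known mean function. The matrices $\boldsymbol\Gamma$ and $\mathbf B$ have rows $\gamma_j^\top$ and $\beta_j^\top$. The joint law of $(X_i,U_i)$ is unknown.

A *version* of $U$ is $V=GU+h$ with $\|G\|,\|G^{-1}\|,\|h\|\le C$. Passing to a version changes $\alpha_j$ and $\gamma_j$, but not $\beta_j$ or $w_{ij}$. Latent variables can be recovered only up to a version.

We call two laws $P,Q$ *$\varepsilon$-close* if every event $\mathcal E$ satisfies
$$
P(\mathcal E)\le e^{\varepsilon}Q(\mathcal E)+N^{-3},\qquad Q(\mathcal E)\le e^{\varepsilon}P(\mathcal E)+N^{-3}.
$$
This relation survives any randomized processing of the data. It bounds the total variation distance by $e^\varepsilon-1+N^{-3}$, and it also preserves the small probabilities needed for multiple testing.

### 2.2 Background and Challenges

A reduction must reproduce the law of about $n$ subjects at once, so its systematic error per subject must be below $n^{-1/2}$. There are three obstacles.

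- An ordinary latent score has error of order $q^{-1/2}$, and nonlinear responses turn this error into bias.
- Each $\beta_j$ is estimable only to accuracy about $\sqrt{s/n}$, which already exceeds the tolerance.
- The change $(U_i,\beta_j)\mapsto(U_i+AX_i,\ \beta_j-A^\top\gamma_j)$ leaves every $w_{ij}$ unchanged. Ouyang et al. (2026a) select $A$ through a consistent initial estimator. We must determine it from sparsity, and to high precision.

We remove the first error by estimating functions of the scoring error almost without bias. For the other two, we show that only certain averages of the parameter errors matter to first order, and that these averages can be made small.

## 3 Proposed Algorithm and Inference Method

The method is given $K,s,r$ and the constants $M,\kappa$ of Section 4. It sets aside a *calibration sample* of $2\lceil\Lambda\rceil+3$ batches, each of $m=\lfloor n/\Lambda^3\rfloor$ subjects. The remaining $(1-o(1))n$ subjects form the *analysis sample* $\mathcal I$. A step that is undefined returns an arbitrary bounded value; this happens only on the exceptional events in the proofs.

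### 3.1 Initialization

Let $\bar\mu_j$ equal $\mu_j$ on $[-M-1,M+1]$ and continue linearly outside it. Put $\ell_j(y,w)=\int_0^w\bar\mu_j(t)\,dt-yw$. On the first batch, compute
$$
\hat{\mathbf W}=\arg\min\sum_{i,j}\ell_j(Y_{ij},W_{ij})\quad\text{over}\quad \mathbf W=\mathbf L+\mathbf X\mathbf B^\top,\ \ \|\mathbf L\|_*\le C\sqrt{mq},\ \ \max_j\|\beta_j\|_1\le C\sqrt s .
$$
The nuclear-norm constraint follows Davenport et al. (2014). Center the columns of $\hat{\mathbf W}$. Let $\check U_i$ be the rows of $\sqrt m$ times its leading $K$ left singular vectors. Let $\varphi_j^0$ minimize $\sum_i\ell_j(Y_{ij},\alpha+\gamma^\top\check U_i+\beta^\top X_i)$ over $|\alpha|,\|\gamma\|\le C$ and $\|\beta\|_1\le C\sqrt s$.

Put $L=\lceil2\Lambda\rceil$. Partition the responses at random into $2(L+1)$ groups whose sizes differ by at most one. These form two *panels*, $\mathcal J=(J_0,\dots,J_L)$ and $\mathcal J'=(J_0',\dots,J_L')$. For a group $J$ and $j\in J$, define
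$$
a_j=\Big(\sum_{l\in J}\gamma_l^0\gamma_l^{0\top}\Big)^{-1}\gamma_j^0,\qquad \Phi_J(\varphi)=\sum_{j\in J}a_j\varphi_j^\top .
$$
The weights $a_j$ stay fixed from now on.

### 3.2 Functions of the Scoring Error

Suppose current estimates $\hat\varphi_j$ have error at most $\delta$. Choose one panel as the *source* and call its groups $\mathcal S_0,\dots,\mathcal S_L$. For a new subject, compute the score
$$
\hat U=\arg\min_{\|u\|\le C}\sum_{j\in\mathcal S_0}\ell_j(Y_j,\hat\alpha_j+\hat\gamma_j^\top u+\hat\beta_j^\top X).
$$
Put $\hat Z=(1,\hat U^\top,X^\top)^\top$ and $\hat w_j=\hat\varphi_j^\top\hat Z$. Define
$$
Y_j^\circ=\frac{Y_j-\mu_j(\hat w_j)}{\mu_j'(\hat w_j)},\qquad \psi_j(x)=\frac{\mu_j(\hat w_j+x)-\mu_j(\hat w_j)}{\mu_j'(\hat w_j)} .
$$
For $t=1,\dots,L$, let $S_t$ be $\sum_{j\in\mathcal S_t}a_jY_j^\circ$ with each coordinate clipped to $[-b,b]$, where $b=\Lambda^a(q^{-1/2}+\delta)$. This statistic estimates $F_t(\Delta)$, where $\Delta=U-\hat U$ is the scoring error and
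$$
F_t(z)=\sum_{j\in\mathcal S_t}a_j\psi_j(\hat\gamma_j^\top z),\qquad z\in\mathbb R^K .
$$
Lemma B1 constructs linear operators $Q_{tk}$ on power series such that $f=f(0)+\sum_{k=1}^KF_{tk}\,Q_{tk}f$. We estimate $f(\Delta)$ by
$$
\langle f\rangle=\sum_{t=0}^Lf^{(t)}(0),\qquad f^{(0)}=f,\qquad f^{(t)}=\sum_{k=1}^KS_{tk}\,Q_{tk}f^{(t-1)}. \tag{1}
$$
Only Taylor coefficients up to degree $L$ enter, so this is linear algebra in polylogarithmic dimension. For a response $j$ outside the source, define the *working response*
$$
Y_j^*=\hat w_j+Y_j^\circ-\big\langle z\mapsto\psi_j(\hat\gamma_j^\top z)\big\rangle .
$$

### 3.3 Alternating Algorithm

Like the algorithm of Ouyang et al. (2026a), ours alternates scoring with penalized regression. It uses two operations.

*Updating a panel.* Take a new batch, and use the other panel as the source. For each $j$ in the panel, set
$$
\hat\varphi_j\leftarrow\arg\min_\varphi\ \frac1{2m}\sum_i(Y_{ij}^*-\varphi^\top\hat Z_i)^2+\lambda\|\varphi\|_1 ,
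$$
with $\lambda$ as in Lemma C2.

*Linking a group $J$ to a $K\times(K+1)$ matrix $\Theta$.* Keep the $r$ entries of largest magnitude in each column of $(\hat\beta_j^\top)_{j\in J}$, and call the resulting rows $\tilde\beta_j^\top$. Put $\Omega_J=\sum_{j\in J}a_j\tilde\beta_j^\top$ and set
$$
\hat\varphi_j\leftarrow\hat\varphi_j+\{(\Theta,\Omega_J)-\Phi_J(\hat\varphi)\}^\top\gamma_j^0,\qquad j\in J .
$$
Afterwards $\Phi_J(\hat\varphi)=(\Theta,\Omega_J)$.

**Algorithm 1 (calibration).** Let $\Theta^0$ be the first $K+1$ columns of $\Phi_{J_1}(\varphi^0)$.

1. Set $\hat\varphi=\varphi^0$, link $J_1$ to $\Theta^0$, and set $\delta=\Lambda^a\rho^{1/4}$.
2. While $\delta>\Lambda^a\sqrt{s/n}$: update $\mathcal J'$, update $\mathcal J$, link $J_1$ to $\Theta^0$, and halve $\delta$.
3. Take a new batch with source $\mathcal J$. For each group $J$ of $\mathcal J'$, regress $\sum_{j\in J}a_jY_{ij}^*-\Omega_JX_i$ on $(1,\hat U_i)$ by least squares, and link $J$ to the coefficient matrix. Repeat with the panels exchanged.

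### 3.4 Surrogate Variables

Both constructions act separately on each subject in $\mathcal I$.

*Gaussian surrogates.* Let $\phi_\tau$ be the $\mathcal N(0,\tau^2I_K)$ density, and put $f_\zeta(z)=\phi_\tau(\zeta-z)/\phi_\tau(\zeta)$. By rejection sampling, draw $\zeta$ from the density proportional to $\phi_\tau(\zeta)\langle f_\zeta\rangle$ on $\mathcal D=\{\|\zeta\|\le C\tau\sqrt\Lambda\}$. Output $\tilde U=\hat U+\zeta$.

*Thinning.* Let $Y_0$ be an outcome outside the source, and let $\hat\gamma_0$ estimate its loading. Put $f_y(z)=\exp(-y\hat\gamma_0^\top z)$ and $\pi=2\Lambda^3b$. Retain the subject with probability
$$
1\{|Y_0|\le\Lambda^2\}\,\langle f_{Y_0}\rangle/(1+\pi).
$$
The analyst then receives $(X,\hat U,Y_0)$ for the retained subjects.

## 4 Theoretical Results

Fix constants $M\ge1$ and $0<\kappa\le1/2$.

**Assumption 1.** (i) Almost surely $\|U_i\|\le M$ and $|w_{ij}|\le M$. For every $v$, the sub-Gaussian norm of $v^\top X_i$ is at most $M\|v\|$. (ii) The matrices $\mathbb EZ_iZ_i^\top$ and $q^{-1}\boldsymbol\Gamma^\top\boldsymbol\Gamma$ have all eigenvalues at least $\kappa$.

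**Assumption 2.** On $[-M-1,M+1]$ we have $\mu_j'\ge\kappa$. Each $\mu_j$ is analytic and bounded by $1/\kappa$ on the complex $\kappa$-neighborhood of this interval. Given $(X_i,U_i)$, the noise $E_{ij}=Y_{ij}-\mu_j(w_{ij})$ has sub-exponential norm at most $1/\kappa$.

**Assumption 3.** Each row of $\mathbf B$ has at most $s$ nonzero entries and each column at most $r$, where $1\le s\le p$ and $1\le r\le q$.

Assumption 2 covers any mixture of logistic, probit, Poisson and linear responses. Compared with Ouyang et al. (2026a), we add analyticity, random sampling of $U_i$, and joint sub-Gaussianity of the covariates. We need neither their initial estimator nor their sparse decorrelation vector. Every response may have covariate effects.

In the next three results, Assumptions 1–3 hold, $a$ is a sufficiently large absolute constant, and $n\ge n_0(K,M,\kappa)$.

**Proposition 1 (Calibration).** Suppose $\Lambda^a\rho\le1$. With probability at least $1-N^{-10}$ there is a version $V$, determined by the partition and the calibration subjects, in which
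$$
\max_j\|\hat\varphi_j-\varphi_j\|\le\Lambda^a\sqrt{s/n},\qquad \max_J\|\Phi_J(\hat\varphi)-\Phi_J(\varphi)\|_F\le\Lambda^a\rho/\sqrt n .
$$

On the exceptional event we put $V=U$. The second bound is what makes a reduction possible, because it can fall below $n^{-1/2}$ although the individual errors do not.

An *external outcome* is a variable that is independent of the $q$ responses given $(X_i,U_i)$. Its conditional law is otherwise arbitrary. Let $O_i$ collect any external outcomes and all responses outside the source panel.

**Theorem 1 (Gaussian Reduction).** Suppose $\Lambda^a\rho\le\tau\le1$. The joint law of the calibration sample and $(X_i,U_i,O_i,\tilde U_i)_{i\in\mathcal I}$ is $(\Lambda^a\rho/\tau)$-close to the law in which
$$
\tilde U_i=V_i+\tau\xi_i ,
$$
where the $\xi_i\sim\mathcal N(0,I_K)$ are independent of each other and of everything else.

The latent variable model therefore reduces to the classical measurement error model with known Gaussian error. The error is independent of the covariates, even though the responses that produced it carry unknown covariate effects. For example, a regression of $\tilde U_i$ on $X_i$ may be analyzed as a regression of $V_i$ on $X_i$ with added Gaussian noise.

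For exponential families, the measurement error can be removed as well. Let $Y_{i0}$ be an external outcome or a response outside the source. Suppose its conditional density with respect to some base measure is
$$
\exp\{yw_{i0}-\Psi(w_{i0})\},\qquad w_{i0}=g(X_i)+\gamma_0^\top V_i , \tag{2}
$$
where $\Psi$ is finite on $\mathbb R$, and $|w_{i0}|$ and $\|\gamma_0\|$ are bounded. The threshold $n_0$ may now depend on $\Psi$ and these bounds. The function $g$ is otherwise arbitrary, and the choice of version changes it only by a constant.

**Theorem 2 (Reduction to Observed Regressors).** Let $\hat\gamma_0$ be computed from the calibration sample, with $\|\hat\gamma_0-\gamma_0\|\le d\le1$ except with probability $N^{-10}$. Suppose
$$
\varepsilon:=\Lambda^a\{\rho+d(\sqrt{n/q}+\sqrt s)\}\le1 .
$$

(i) Consider the calibration sample, the variables $(X_i,U_i,\hat U_i)_{i\in\mathcal I}$, the retained set and the retained outcomes. Their joint law is $\varepsilon$-close to the law in which the retained outcomes are redrawn independently from (2) with $\hat w_{i0}=g(X_i)+\gamma_0^\top\hat U_i$ in place of $w_{i0}$.

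(ii) Outside an event of probability $N^{-3}$ for the calibration sample, and conditionally on that sample, each subject is retained with probability at least $1-\Lambda^a\rho$. Moreover, with $Z_i$ expressed in the version $V$,
$$
\big\|\mathbb E\{1(i\text{ retained})\Psi''(\hat w_{i0})\hat Z_i\hat Z_i^\top\}-\mathbb E\{\Psi''(w_{i0})Z_iZ_i^\top\}\big\|\le\Lambda^a\rho .
$$

If $Y_{i0}$ is one of the $q$ responses, Algorithm 1 supplies $\hat\gamma_0$, and one may take $\varepsilon=\Lambda^a\rho$.

**Corollary 1 (Transfer of Inference).** Suppose a test or confidence set has error probability at most $\alpha$ in model (2) with observed regressors, conditionally on the design. Applied to the thinned data, it has error probability at most $e^\varepsilon\alpha+N^{-3}$. Suppose also that all $q$ responses have the form (2), with $\Psi$ from a fixed finite list. Then Bonferroni's method applied to such tests of all $pq$ coefficients has familywise error at most $e^\varepsilon\alpha+N^{-2}$.

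The corollary is immediate from closeness and a union bound. It reduces group-wise inference to its counterpart with observed regressors. It does the same for partially linear external outcomes, given $\hat\gamma_0$. Part (ii) of the theorem shows that no Fisher information is lost to first order. If $s$ and $r$ are polylogarithmic, a polylogarithmic $q$ suffices.

We now show that $\rho$ is the correct rate. Consider the class of models with $K=1$ and logistic responses that satisfy Assumptions 1–3, with $M=5$ and a small absolute $\kappa$. A *Gaussian reduction with noise $\tau$ and error $\varepsilon$* is any randomized rule that maps the observed data to $(\tilde U_i)_{i\in\mathcal I}$, for a fixed set with $|\mathcal I|\ge n/2$, and has the following property. In each model of the class, the law of $(X_i,U_i,\tilde U_i)_{i\in\mathcal I}$ is within total variation $\varepsilon$ of that of $(X_i,U_i,GU_i+h+\tau\xi_i)_{i\in\mathcal I}$. Here $(G,h)$ may be random and may depend on the model, but is independent of $(X_i,U_i,\xi_i)_{i\in\mathcal I}$, and $|G|\ge c_0$ for a fixed $c_0>0$.

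**Theorem 3 (Optimality).** Let $n\to\infty$ with $s\wedge r\ge12\Lambda$ and $p\ge n^2q^2$.

(i) If $\tau\le\Lambda^{-3}(\rho\wedge1)$, every Gaussian reduction has error $\varepsilon\ge1/2-o(1)$.

(ii) Suppose $s\le\sqrt n$ and $sr\ge\Lambda^5q$. There are two priors on the class, together with a Gaussian external outcome of the form (2), such that $g=0$ under the first and $g$ is linear and nonzero under the second. With $U$ observed, a $z$-test separates them with errors tending to zero. Every test based on the observed data has errors summing to at least $1-o(1)$.

In this range, Theorems 1 and 3 identify the minimal noise variance as $sr/q+s^2/n$, up to logarithmic factors. The first term comes from weak effects that imitate a dependence of $U$ on $X$. The second comes from weak effects that imitate a nonlinear rescaling of $U$.

## 5 Discussion and Future Directions

Up to logarithmic factors, latent variables can be replaced by asymptotically noiseless Gaussian measurements exactly when $sr\ll q$ and $s\ll\sqrt n$, in the range covered by Theorem 3. Under the same conditions, exponential-family analyses that condition on the design can treat them as observed.

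The results have several limits. The logarithmic exponents are not optimized, and we make no claim about numerical performance at the sizes of current assessments. A procedure whose validity relies on special design structure, such as an exactly sparse inverse information matrix, needs that structure to be checked for the retained design. The lower bounds concern reductions that serve all analyses, and a particular functional may remain estimable beyond the threshold. The necessity of $s\ll\sqrt n$ is proved for the Gaussian reduction only. Extensions to incomplete test designs and to growing $K$ remain open.

## Supplementary Material

### A Conventions and Initialization

In Sections A–D we assume $\rho\le\Lambda^{-a_0}$, with the absolute constant $a_0$ chosen last. Any quantity $\lessapprox\rho^{1/4}$ is then below each fixed power of $1/\Lambda$ that we need. Note that $q^{-1/2}$, $\sqrt{r/q}$ and $s/\sqrt m$ are all $\lessapprox\rho$.

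We use the Hoeffding and Bernstein inequalities, and the matrix Bernstein and Chernoff inequalities (Tropp, 2012), each at level $N^{-20}$. There are fewer than $N^{10}$ such uses, and we work on the intersection of the resulting events.

Assumption 1 gives $\|\varphi_j\|^2\le M^2/\kappa$. Hence $\|\beta_j\|_1\le C\sqrt s$ and $|\beta_j^\top X_i|\le C$. Entrywise concentration of the Gram matrix gives, in every batch and every version,
$$
\|\mathbf Zv\|_m^2\ge c\|v\|^2-\Lambda^am^{-1/2}\|v\|_1^2\quad\text{for all }v. \tag{A1}
$$

**Lemma A1.** There is a version in which $\max_j\|\varphi_j^0-\varphi_j\|\lessapprox\rho^{1/4}$ and the first $K+1$ columns of $\Phi_{J_1}(\varphi)$ equal $\Theta^0$. Every group satisfies $\sum_{j\in J}\gamma_j^0\gamma_j^{0\top}\succeq c|J|I$, and so $\|a_j\|\le C/|J|$.

*Proof.* The true $\mathbf W$ is feasible, since its latent part has rank at most $K+1$ and bounded entries. The loss is $\kappa$-strongly convex. Also $\|\mathbf E\|\lessapprox\sqrt m+\sqrt q$ and $\|\mathbf X^\top\mathbf E\|_{\max}\lessapprox\sqrt m$. Therefore
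$$
\tfrac\kappa2\|\hat{\mathbf W}-\mathbf W\|_F^2\le\operatorname{tr}\{\mathbf E^\top(\hat{\mathbf W}-\mathbf W)\}\le C\sqrt{mq}\,\|\mathbf E\|+Cq\sqrt s\,\|\mathbf X^\top\mathbf E\|_{\max}\lessapprox mq\rho .
$$
Applying Cauchy–Schwarz within each column gives $\|\mathbf B\|^2\le r\max_j\|\beta_j\|^2\le Cr$. Since $\|\mathbf BX_i\|^2\le Cq$, the matrix Chernoff inequality gives $\|\mathbf X\mathbf B^\top\|^2\le C(mr+q\Lambda)\lessapprox mq\rho$.

Thus the centered $\hat{\mathbf W}$ is within operator norm $\Lambda^a\sqrt{mq\rho}$ of the centered $\mathbf U\boldsymbol\Gamma^\top$. The latter has rank $K$ and $K$th singular value at least $c\sqrt{mq}$. By Wedin's (1972) theorem, there is a version $V^0$ with $m^{-1}\sum_i\|\check U_i-V_i^0\|^2\lessapprox\rho$. It is obtained by centering, whitening and rotating $U$.

Work in this version. Put $v=\varphi_j^0-\varphi_j$, and let $\check{\mathbf Z}$ be the design containing $\check U_i$. Strong convexity gives
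$$
\tfrac\kappa2\|\check{\mathbf Z}v\|_m^2\le m^{-1}\{\mathbf Y_j-\bar\mu_j(\check{\mathbf Z}\varphi_j)\}^\top\check{\mathbf Z}v\lessapprox\sqrt{s/m}+\rho^{1/2}+\rho^{1/2}\|\check{\mathbf Z}v\|_m .
$$
The first term bounds $m^{-1}\mathbf E_j^\top\mathbf Zv$, using $\|v\|_1\le C\sqrt s$. The others follow from Cauchy–Schwarz when $\check{\mathbf Z}$ is replaced by $\mathbf Z$. Hence $\|\mathbf Zv\|_m^2\lessapprox\rho^{1/2}$, and (A1) gives $\|v\|\lessapprox\rho^{1/4}$.

Each group has more than $\Lambda^2$ members. The eigenvalue claim therefore follows from Hoeffding's inequality for sampling without replacement and the bound just proved.

Finally, put $V=\sum_{j\in J_1}a_j(\alpha_j-\alpha_j^0+\gamma_j^\top V^0)$. Since $\sum_{j\in J_1}a_j\gamma_j^{0\top}=I$, this affine map of $V^0$ is within $\Lambda^a\rho^{1/4}$ of the identity. In the version $V$ we have $\sum_{j\in J_1} a_j\gamma_j^\top=I$ and $\sum_{j\in J_1} a_j\alpha_j=\sum_{j\in J_1} a_j\alpha_j^0$, as required. ∎

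From now on we work in this version and write $U$ for $V$. Later batches are independent of the choice of version.

### B Nearly Unbiased Estimation

For a power series $f=\sum_\nu f_\nu z^\nu$ in $K$ variables, put $\|f\|_R=\sum_\nu|f_\nu|R^{|\nu|}$. This norm is submultiplicative, and it bounds $|f(z)|$ when $\|z\|_\infty\le R$.

**Lemma B1.** Suppose $F(0)=0$ and $\|F_k-z_k\|_R\le R/2$ for $k=1,\dots,K$. There are linear operators $Q_k$ such that
$$
f=f(0)+\sum_kF_k\,Q_kf,\qquad \sum_k\|Q_kf\|_R\le2\|f-f(0)\|_R/R .
$$

*Proof.* For $f(0)=0$, assign each monomial to the first variable that it contains. This gives $f=\sum_kz_kD_kf$ with $\sum_k\|D_kf\|_R=\|f\|_R/R$. The operator $Tf=\sum_k(z_k-F_k)D_kf$ preserves the condition $f(0)=0$ and has norm at most $1/2$. Moreover, $(I-T)f=\sum_kF_kD_kf$. Take $Q_kf=D_k(I-T)^{-1}\{f-f(0)\}$. ∎

The operators do not depend on $R$. Since $T$ does not lower degrees, (1) involves only coefficients up to degree $L$.

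Call the estimates *$\delta$-accurate* on a set of responses if $\|\hat\varphi_j-\varphi_j\|\le\delta$ there. Put $H_J=\Phi_J(\varphi)-\Phi_J(\hat\varphi)$, so that $\|H_J\|_F\le C\delta$ for a $\delta$-accurate group.

Suppose all estimates are $\delta$-accurate, with $n^{-1/2}\le\delta\lessapprox\rho^{1/4}$, and put $\eta=q^{-1/2}+\delta$. For a new subject, let $e_j=(\varphi_j-\hat\varphi_j)^\top Z$, so that
$$
w_j=\hat w_j+\hat\gamma_j^\top\Delta+e_j .
$$
Call the subject *regular* if
$$
\|X\|_\infty\lessapprox1,\qquad\max_j|e_j|\lessapprox\delta,\qquad\|H_JZ\|\lessapprox\|H_J\|_F\ \text{ for all }J,\qquad\|\Delta\|\lessapprox\eta .
$$
The first three bounds hold with high probability by sub-Gaussianity. For the fourth, the loss defining $\hat U$ is $c|\mathcal S_0|$-strongly convex, and its gradient at $U$ has norm $\lessapprox|\mathcal S_0|^{1/2}+|\mathcal S_0|\delta$. We may therefore take all subjects to be regular.

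Let $\mathcal F$ be generated by the partition, the earlier batches including their latent variables, and $(X_i,U_i,\hat U_i)$ for the current subjects. Regularity is $\mathcal F$-measurable. Given $\mathcal F$, the responses outside $\mathcal S_0$ are independent and keep their model distributions.

**Lemma B2.** There is a constant $R_0\in(0,1]$ such that the following holds for a regular subject. Let $4b\le R\le R_0$, and let $f$ be $\mathcal F$-measurable. Then
$$
|\langle f\rangle-f(0)|\le(4b/R)\|f-f(0)\|_R , \tag{B1}
$$
$$
\big|\mathbb E(\langle f\rangle\mid\mathcal F)-f(\Delta)\big|\lessapprox\frac{\|f-f(0)\|_R}{R}\Big\{\|H_{\mathcal S_1}\|_F+\eta\delta+\frac bR\max_{t\ge1}\|H_{\mathcal S_t}\|_F\Big\}. \tag{B2}
$$

*Proof.* By Assumption 2 and Cauchy's estimates, $\psi_j(x)=x+O(x^2)$, with $l$th Taylor coefficient at most $C\kappa^{-l}$. Also $\|\sum_{j\in\mathcal S_t}a_j\hat\gamma_j^\top-I\|\lessapprox\rho^{1/4}$. Hence $\|F_{tk}-z_k\|_R\le\Lambda^a\rho^{1/4}R+CR^2\le R/2$ for small $R_0$, and Lemma B1 applies.

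We have
$$
\mathbb E(Y_j^\circ\mid\mathcal F)=\psi_j(\hat\gamma_j^\top\Delta+e_j)=\psi_j(\hat\gamma_j^\top\Delta)+e_j+O(\Lambda^a\eta\delta). \tag{B3}
$$
Before clipping, $S_t$ has conditional mean $\lessapprox\eta$, and its fluctuation has sub-exponential norm at most $C|\mathcal S_t|^{-1/2}$. With the exponent in $b$ large enough, clipping changes the mean by less than $1/n\le\eta\delta$. We may also assume $\|\Delta\|_\infty,\|F_t(\Delta)\|_\infty\le b$. Since $\sum_{j\in\mathcal S_t}a_je_j=H_{\mathcal S_t}Z$,
$$
d_t:=\|\mathbb E(S_t\mid\mathcal F)-F_t(\Delta)\|_\infty\lessapprox\|H_{\mathcal S_t}\|_F+\eta\delta .
$$

Let $P_f(v_1,\dots,v_L)$ denote the sum in (1) with vectors $v_t\in[-b,b]^K$ in place of $S_t$. Put $\theta=2b/R\le1/2$. Lemma B1 gives $\|f^{(t)}\|_R\le\theta^t\|f-f(0)\|_R$ for $t\ge1$, which proves (B1).

At $v_t=F_t(\Delta)$, the same lemma gives $f^{(t-1)}(\Delta)=f^{(t-1)}(0)+f^{(t)}(\Delta)$. Telescoping yields
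$$
|P_f(v)-f(\Delta)|=|f^{(L)}(\Delta)-f^{(L)}(0)|\le2^{-L}\|f-f(0)\|_R ,
$$
and $2^{-L}\le\eta\delta$.

The function $P_f$ is affine in each $v_t$, and the $S_t$ are conditionally independent. So $\mathbb E(\langle f\rangle\mid\mathcal F)$ equals $P_f$ evaluated at their conditional means. Moving $v_t$ by $d_t$ changes $P_f$ by at most $(4/R)\theta^{t-1}d_t\|f-f(0)\|_R$. Summing over $t$ proves (B2). ∎

The factor $b/R$ in (B2) matters: for fixed $R$, only the group $\mathcal S_1$ contributes a first-order error.

### C Proof of Proposition 1

**Lemma C1.** Suppose $J$ is $\delta$-accurate, and $\Theta$ is within Frobenius distance $\omega\le\delta$ of the first $K+1$ columns of $\Phi_J(\varphi)$. Then $\Omega_J$ is within $\Lambda^a\sqrt{r/q}\,\delta$ of the remaining columns. After linking, $J$ is $C\delta$-accurate and $\|H_J\|_F\lessapprox\omega+\sqrt{r/q}\,\delta$.

*Proof.* Keeping the $r$ largest entries gives a best $r$-sparse approximation, so it at most doubles the error of each column. Each column of $(\tilde\beta_j^\top-\beta_j^\top)_{j\in J}$ has at most $2r$ nonzero entries. By Cauchy–Schwarz,
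$$
\Big\|\sum_{j\in J}a_j(\tilde\beta_j-\beta_j)^\top\Big\|_F\le\frac{C\sqrt{2r}}{|J|}\cdot2\sqrt{|J|}\,\delta\lessapprox\sqrt{r/q}\,\delta .
$$
This bounds the new $H_J$. Linking moves each $\hat\varphi_j$ by at most $C$ times the sum of the norms of the old and new $H_J$, which is at most $C\delta$. ∎

**Lemma C2.** Suppose all estimates are $\delta$-accurate, as in Section B, and the source satisfies $\|H_{\mathcal S_1}\|_F\le\omega$. Put $\delta'=\Lambda^a(\omega+\eta\delta+\sqrt{s/n})$ and $\lambda=\delta'/\sqrt s$. Then the updated panel is $C\delta'$-accurate.

*Proof.* Apply Lemma B2 with $R=R_0$ to $z\mapsto\psi_j(\hat\gamma_j^\top z)$. Combine the result with (B3) and the identity $\hat w_j+e_j=\varphi_j^\top\hat Z+(\gamma_j-\hat\gamma_j)^\top\Delta$. This gives
$$
Y_{ij}^*=\varphi_j^\top\hat Z_i+\upsilon_{ij}+\epsilon_{ij},\qquad|\upsilon_{ij}|\lessapprox\omega+\eta\delta . \tag{C1}
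$$
Given $\mathcal F$, the $\epsilon_{ij}$ are centered and independent over $i$. Each is $E_{ij}/\mu_j'(\hat w_{ij})$ plus a term bounded by $Cb$. For a large enough exponent in $\delta'$, we therefore have $|\upsilon_{ij}|\le\delta'$ and $\|m^{-1}\sum_i\hat Z_i\epsilon_{ij}\|_\infty\le\lambda/2$.

Let $v$ be the error of the lasso, and let $\mathcal T$ be the support of $\varphi_j$, so that $|\mathcal T|\le s+K+1$. Comparing the objective at the estimate and at $\varphi_j$ gives
$$
\tfrac12\|\hat{\mathbf Z}v\|_m^2\le\delta'\|\hat{\mathbf Z}v\|_m+\tfrac\lambda2\|v\|_1+\lambda(\|v_{\mathcal T}\|_1-\|v_{\mathcal T^c}\|_1).
$$
Hence
$$
\tfrac14\|\hat{\mathbf Z}v\|_m^2+\tfrac\lambda2\|v\|_1\le\delta'^2+C\delta'\|v\| .
$$
In particular $\|v\|_1\le C\sqrt s(\delta'+\|v\|)$. Now use (A1), the bound $\|(\hat{\mathbf Z}-\mathbf Z)v\|_m\lessapprox\eta\|v\|$, and $s/\sqrt m\lessapprox\rho$. These give $\|v\|^2\le C(\delta'^2+\delta'\|v\|)$, and so $\|v\|\le C\delta'$. ∎

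*Proof of Proposition 1.* We claim that at the start of each round of Step 2, all estimates are $\delta$-accurate and $\|H_{J_1}\|_F\lessapprox\sqrt{r/q}\,\delta$. Lemmas A1 and C1 establish this after Step 1, since $\Theta^0$ has no error. Put
$$
\delta^+=(\sqrt{r/q}+\delta)\delta+\sqrt{s/n}.
$$
By Lemma C2, the first update makes $\mathcal J'$ accurate to order $\lessapprox\delta^+$. Consequently $\|H_{J_1'}\|_F\lessapprox\delta^+$, and the second update gives the same accuracy on $\mathcal J$. Linking $J_1$ costs a constant factor and restores the bound on $H_{J_1}$.

The exponents in these bounds do not depend on $\delta$. Choose the exponent in the stopping rule large enough, and then $a_0$. All errors produced during the round are then at most $\delta/2$, which proves the claim. Step 2 ends within $\lceil\Lambda\rceil$ rounds, with $\delta\lessapprox\sqrt{s/n}$ and
$$
\omega_*:=(\sqrt{r/q}+\delta)\delta\lessapprox\rho/\sqrt n .
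$$

Consider a group $J$ in Step 3. By (C1), Lemma C1 and sub-Gaussianity on the new batch,
$$
\sum_{j\in J}a_jY_{ij}^*-\Omega_JX_i=\sum_{j\in J}a_j(\alpha_j+\gamma_j^\top\hat U_i)+O(\Lambda^a\omega_*)+\sum_{j\in J}a_j\epsilon_{ij}.
$$
The $E_{ij}$ are conditionally independent over $j$, so the last term has sub-exponential norm at most $C(|J|^{-1/2}+b)\lessapprox\eta$. The Gram matrix of $(1,\hat U_i)$ is bounded below. The least squares error is therefore $\lessapprox\omega_*+\eta/\sqrt m\lessapprox\omega_*$.

Lemma C1 now gives $\|H_J\|_F\lessapprox\omega_*$ for every group of $\mathcal J'$, at the cost of a constant factor in accuracy. The same argument applies with the panels exchanged. ∎

### D Proofs of Theorems 1 and 2

The following is the usual composition argument (Dwork et al., 2010).

**Lemma D1.** Suppose $|\log(dP_i/dQ_i)|\le\theta\le n^{-1/2}$ for at most $n$ pairs of laws. Then the product laws satisfy both closeness inequalities with $\varepsilon=C\theta\sqrt{n\Lambda}$ and additive term $N^{-20}$.

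*Proof.* Each Kullback–Leibler divergence is at most $\theta(e^\theta-1)\le2\theta^2$. By Hoeffding's inequality, the total log likelihood ratio exceeds $2n\theta^2+C\theta\sqrt{n\Lambda}$ with probability at most $N^{-20}$ under $\otimes P_i$. Split any event according to this bound, and then exchange the two laws. ∎

Below, we condition on $\mathcal F$ for the analysis sample. We assume that the conclusion of Proposition 1 holds and that all subjects are regular. The exceptional events are absorbed in the term $N^{-3}$. Since $b\lessapprox\rho$ and $\eta\delta\lessapprox\rho/\sqrt n$, (B2) becomes
$$
|\mathbb E(\langle f\rangle\mid\mathcal F)-f(\Delta)|\lessapprox\frac{\rho}{R\sqrt n}\|f-f(0)\|_R . \tag{D1}
$$

*Proof of Theorem 1.* Take $R=\tau/\Lambda$, which lies in $[4b,R_0]$. We have $f_\zeta(z)=\exp\{\zeta^\top z/\tau^2-\|z\|^2/(2\tau^2)\}$, and so
$$
\|f_\zeta-1\|_R\le\exp\{\|\zeta\|_1/(\tau\Lambda)+K/(2\Lambda^2)\}-1 . \tag{D2}
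$$
For $\zeta\in\mathcal D$ this is at most $1/2$. Thus both $f_\zeta(\Delta)$ and, by (B1), $\langle f_\zeta\rangle$ lie in $[1/2,3/2]$. In particular, the sampler is well defined.

The integral $\int\phi_\tau(\zeta)f_\zeta\,d\zeta$ is the constant function $1$. By (D2) and the Gaussian tail, the part of this integral outside $\mathcal D$ has $R$-norm at most $N^{-20}$, if the constant in $\mathcal D$ is large enough. Since $\langle\cdot\rangle$ is linear, (B1) shows that the normalizing constant of the sampler is always within $N^{-20}$ of one.

Average over the responses in $\mathcal S_1,\dots,\mathcal S_L$ and apply (D1). The conditional density of $\zeta$ on $\mathcal D$ is
$$
\phi_\tau(\zeta-\Delta)\,e^{O(\theta)},\qquad\theta\lessapprox\rho/(\tau\sqrt n).
$$
The law $\mathcal N(\Delta,\tau^2I)$ puts mass at least $1-N^{-20}$ on $\mathcal D$. Apply Lemma D1 to these Gaussians conditioned on $\mathcal D$, and then remove the conditioning at total variation cost $nN^{-20}$.

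It follows that the variables $\tilde U_i=\hat U_i+\zeta_i$ are jointly close to independent $\mathcal N(U_i,\tau^2I)$ variables, with $\varepsilon\lessapprox\rho/\tau$. Conditioning also on the $O_i$ changes nothing, because they are conditionally independent of the source. The comparison law does not involve $\hat U_i$, so integrating out $\hat U_i$ completes the proof. ∎

*Proof of Theorem 2.* Take $R=\Lambda^{-3}$. For $|y|\le\Lambda^2$ we have $\|f_y-1\|_R\le e^{C/\Lambda}-1\le1/2$. Hence $|\langle f_y\rangle-1|\le\pi\lessapprox\rho$ by (B1), and the retention probability is well defined.

Given $\mathcal F$, the outcome $Y_0$ is independent of the source. By (D1), its density on $|y|\le\Lambda^2$, given retention, is proportional to
$$
e^{yw_0}\,e^{-y\hat\gamma_0^\top\Delta}\,e^{O(\Lambda^a\rho/\sqrt n)}=e^{y\hat w_0}\,e^{y(\gamma_0-\hat\gamma_0)^\top\Delta}\,e^{O(\Lambda^a\rho/\sqrt n)} .
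$$
After normalization, its log ratio to the truncated target density is at most
$$
\theta\lessapprox\rho/\sqrt n+d(q^{-1/2}+\sqrt{s/n})
$$
in absolute value. Since $\Psi$ is finite and $\hat w_0$ is bounded, the truncation removes mass at most $N^{-20}$. Given $\mathcal F$ and the retained set, the retained outcomes are independent. Lemma D1 now proves (i).

For (ii), a regular subject is retained with conditional probability at least $1-2\pi-N^{-20}$, and it satisfies $\|\hat U-U\|\lessapprox\rho$. The function $\Psi''$ is bounded and Lipschitz on compact sets. For a unit vector $v$, regular subjects therefore change the quadratic form by at most $\Lambda^a\rho\,\mathbb E\{1+(v^\top Z)^2\}\lessapprox\rho$. Irregular subjects contribute negligibly by Cauchy–Schwarz, because $\hat U$ is bounded and $v^\top Z$ has a bounded fourth moment.

For one of the $q$ responses, use the panel that does not contain it as the source. Proposition 1 gives $d\lessapprox\sqrt{s/n}$, and then $d(\sqrt{n/q}+\sqrt s)\lessapprox\rho$. ∎

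### E Proof of Theorem 3

Let $\sigma$ be the logistic function, and take $\alpha_j=0$ and $\gamma_j=1$. Let the coordinates of $X$ be independent random signs. Let $U^0$ be uniform on $\{0,1,2\}$ and independent of $X$.

Each construction below gives two priors, supported on the class up to probability $o(1)$, with two properties:

- The laws of $(X_i,U_i^0,Y_{i1},\dots,Y_{iq})_{i\le n}$ are $o(1)$ apart in total variation.
- Under exact Gaussian surrogates, a test based on $(X_i,U_i^0,\tilde U_i)_{i\in\mathcal I}$ has both errors $o(1)$.

Under each prior, $U^0$ is a function of $(X,U)$. A reduction with error $\varepsilon$ would therefore give a test whose two errors are each at most $\varepsilon+o(1)$. The first property then forces $2\varepsilon\ge1-o(1)$.

If $s/\sqrt n<(\rho\wedge1)/2$, then $s\le\sqrt n$ and $\sqrt{sr/q}\ge\rho/2$, and we use Construction 1. Otherwise we use Construction 2.

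**Construction 1.** This uses moment matching, as in Cai and Low (2011). A related confusion of sparse effects with a common shift is studied by Kotekal and Gao (2024).

Put $u=n^{-1/2}$, $\omega=ur/(qL^2)$ and $P=\lfloor sq/r\rfloor$. By Markov's polynomial inequality, the functional $f\mapsto f(\omega)-f(0)$ has norm at most $\omega L^2/u=r/q$ on polynomials of degree at most $L$, with the supremum norm on $[-u,u]$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu^+-\nu^-$ on $[-u,u]$. The two parts have equal mass, at most $r/(2q)$.

Let $\nu_0$ be the normalization of $\nu^+$ plus a unit mass at $0$. Let $\nu_1$ be the normalization of $\nu^-$ plus a unit mass at $\omega$. These two probability measures have the same first $L$ moments.

Under prior $e\in\{0,1\}$, draw $\theta_{jk}$ independently from $\nu_e$ for $j\le q$ and $k\le P$. Set
$$
U=U^0+e\omega\sum_{k\le P}X_k,\qquad\beta_{jk}=\theta_{jk}-e\omega\quad(k\le P),
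$$
with all other coefficients zero. Under both priors, $w_j=U^0+\sum_k\theta_{jk}X_k$.

Each $\beta_{jk}$ is nonzero with probability at most $r/(2q)$. By Chernoff's bound, Assumption 3 fails with probability at most $Pe^{-r/6}+qe^{-s/6}=o(1)$. When it holds, $|\beta_j^\top X|\le2us\le2$. Also $\omega P\le1$, and Assumption 1 follows.

To compare the priors, change the law of one $\theta_{jk}$ at a time. Condition on all $(X_i,U_i^0)$ and on the other coefficients. Let $P_t$ be the law of the $n$ values of response $j$ when $\theta_{jk}=t$. For real $x$ and $|y|\le1$,
$$
|\sigma(x+\mathrm iy)|+|1-\sigma(x+\mathrm iy)|\le1/\cos(y/2)\le e^{y^2/4}.
$$
So the analytic continuation of $P_t$ satisfies $\|P_t\|_1\le\exp(n|t|^2/4)\le3$ for $|t|\le2u$. By Cauchy's estimates, its $l$th Taylor coefficient has $\ell_1$ norm at most $3(2u)^{-l}$. The terms of degree at most $L$ cancel between $\nu_0$ and $\nu_1$, so one change costs at most $3\cdot2^{-L}$ in total variation. The total cost is at most $3qP\,2^{-L}=o(1)$.

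Put $T=P^{-1/2}\sum_{k\le P}X_k$ and regress $\tilde U$ on $(1,U^0,T)$. With exact surrogates, the estimated coefficient of $T$ is $eG\omega\sqrt P+O_p(\tau/\sqrt n)$. Since
$$
\sqrt n\,\omega\sqrt P\asymp\Lambda^{-2}\sqrt{sr/q}\gg\tau ,
$$
thresholding its absolute value at $c_0\omega\sqrt P/2$ gives a consistent test.

The same construction proves part (ii). Let $Y_0=U^0+\mathcal N(0,1)$. Then $\gamma_0=1$ and $g(X)=-e\omega\sqrt P\,T$. Including $Y_0$ does not help to separate the priors, because $U^0$ was already included. If $U$ is observed, the regression of $Y_0$ on $(1,U,T)$ separates them, since $\sqrt n\,\omega\sqrt P\gtrsim\Lambda^{1/2}$.

**Construction 2.** This uses the second moment method, as in the sparse lower bounds of Cai and Guo (2017).

Put $u^2=c_1(\log n)/n$ for a small absolute $c_1$. Put $s'=s\wedge\lfloor1/u\rfloor$ and $v=s'u^2$. Give each response $s'$ blocks of $D=\lfloor p/(qs')\rfloor$ covariates, with all blocks disjoint.

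Under prior 1, $U=U^0$. Each response has coefficient $u$ on one uniformly chosen covariate from each of its blocks, and all other coefficients vanish. Under prior 0, $\mathbf B=0$ and $U=\vartheta(U^0)$, where
$$
\sigma\{\vartheta(x)\}=\mathbb E\,\sigma\Big(x+u\sum_{k\le s'}X_k\Big).
$$
Both priors lie in the class, because $us'\le1$.

Consider two independent choices of the active covariates, sharing $o_j$ covariates for response $j$. Under prior 0 and given $U^0$, the expected product of their likelihood ratios for one subject factorizes over responses. It equals
$$
\prod_j\Big[1+\frac{\operatorname{Cov}\{\sigma(w_j),\sigma(w_j')\mid U^0\}}{\sigma\{\vartheta(U^0)\}[1-\sigma\{\vartheta(U^0)\}]}\Big]\le\exp\Big(Cu^2\sum_jo_j\Big).
$$
Indeed, each covariance is the variance of the conditional mean given the shared covariates. By the Efron–Stein inequality it is at most $u^2o_j$.

The sum $\sum_jo_j$ is binomial with parameters $qs'$ and $1/D$, and $qs'/D\le2/n$. For small enough $c_1$, the chi-squared divergence for $n$ subjects therefore satisfies
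$$
1+\chi^2\le\exp\{(qs'/D)\,n^{Cc_1}\}\le\exp(2n^{-1/2})\to1 .
$$

The sum $u\sum_{k\le s'}X_k$ is symmetric, with variance $v$ and fourth moment at most $3v^2$. Taylor expansion gives
$$
\vartheta(x)=x+\tfrac v2\{1-2\sigma(x)\}+O(v^2).
$$
Since $\sigma$ is strictly concave on $[0,2]$, it follows that $|\vartheta(0)-2\vartheta(1)+\vartheta(2)|\asymp v$.

Form the same second difference of the means of $\tilde U_i$ at the three levels of $U_i^0$. With exact surrogates, it is $O_p(\tau/\sqrt n)$ under prior 1. Under prior 0 its absolute value is at least $cc_0v-O_p(\tau/\sqrt n)$. Finally,
$$
\sqrt n\,v\gtrsim\sqrt{\log n}\,\big(s/\sqrt n\wedge1\big)\gg\tau ,
$$
so this statistic gives a consistent test. ∎
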